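# A square-root barrier for Gibbs sampling by homogeneous attractive PCA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probabilistic cellular automaton (PCA) of Dai Pra, Scoppola and Scoppola samples a high temperature Gibbs measure on $n$ sites while flipping $o(\sqrt n)$ spins per step. For ferromagnets it is attractive, that is, order preserving. We prove matching lower bounds for translation invariant attractive PCA, reversible or not. Fix a translation invariant finite range ferromagnet that is not one-dimensional, at any temperature, and fix the range of the PCA. If the largest flip probability $\delta$ lies between $1/n$ and a small constant, then on a large torus every invariant measure is at total variation distance at least of order $\min\{1,\delta\sqrt n\}$ from the Gibbs measure. For the nearest neighbor Ising model in dimension $d\ge2$ at sufficiently high temperature, no condition on $\delta$ is needed. There, the best such PCA of fixed range takes order $\varepsilon^{-1}\sqrt n\log n$ steps to reach a small error $\varepsilon\ge n^{-1/2}$. Moreover, the only such PCA of any range that preserve the Gibbs measure on $\mathbb Z^d$ are the translations.

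**Contents.** 1. Introduction. 2. Proofs. 3. The nearest neighbor Ising model.

## 1 Introduction

A probabilistic cellular automaton is a Markov chain on spin configurations in which, given the present state, all new spins are drawn independently. Simultaneous flips of interacting spins usually distort the equilibrium. It is therefore natural to ask how many spins a PCA can flip per step while still sampling a prescribed Gibbs measure $\pi^G$.

Dai Pra, Scoppola and Scoppola [3] use an inertial term to make the flip probabilities of order $\delta$. Under a Dobrushin condition, their invariant measure approaches $\pi^G$ in total variation when $\delta^2n\to0$, where $n$ is the number of sites. The same condition appears for an irreversible variant [15]. It appears again in the low temperature planar Ising model [17], where the error is shown to be $O(\delta\sqrt n)$ for both dynamics.

The classical obstructions, due to Dawson [5] and to Kozlov and Vasilyev [13], concern PCA that are exactly reversible for $\pi^G$. They leave open whether an irreversible rule, with a larger neighborhood and many-body corrections, could do better. The invariant measure of such a rule has in general no explicit form. We know of no earlier lower bound covering such rules.

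For ferromagnets, the dynamics of [3, 15, 17] all preserve the order on configurations. This property drives the mixing estimates of [3, 4] and permits monotone coupling from the past [18]. We show that it also forces the square root. The result resembles Godunov's theorem [11]: apart from exact shifts, a monotone linear scheme for the transport equation is at most first order accurate. We borrow only the analogy.

### 1.1 Definitions

Let $J:\mathbb Z^d\to[0,\infty)$ be even, with $J_0=0$ and finite support $N$. The temperature is absorbed in $J$. On the torus $V=(\mathbb Z/L\mathbb Z)^d$, with $n=|V|$ and $\sigma\in\{-1,1\}^V$, set
$$h_x(\sigma)=\sum_kJ_k\sigma_{x+k},\qquad \pi^G(\sigma)\propto\exp\Big(\frac12\sum_x\sigma_xh_x(\sigma)\Big).$$
We write $|\cdot|$ for the $\ell^1$ norm, $B_R=\{k:|k|\le R\}$ and $N_0=N\cup\{0\}$. The *nearest neighbor model* has $J_k=\beta\,1_{\{|k|=1\}}$. The translate of a function $f$ by $x$ is $f_x(\sigma)=f(\sigma_{x+\cdot})$.

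A *rule* is a Borel function $m:\{-1,1\}^{\mathbb Z^d}\to[-1,1]$. Its PCA draws the new spins independently, with means $m_x(\sigma)$. Thus our PCA are homogeneous in space and time. The rule has *range $R$* if it depends only on the spins in $B_R$. It then acts on large tori by
$$P(\sigma,\tau)=\prod_{x\in V}\frac{1+\tau_xm_x(\sigma)}2 .$$
The rule is *attractive* if $m$ is nondecreasing in each spin. Its flip probability and the maximum of that probability are
$$p=\frac{1-\sigma_0m}{2},\qquad \delta=\max_\sigma p(\sigma).$$
The rule of [3] is $m=\tanh(q\sigma_0+h_0/2)$ with $q>0$. It is attractive, and $\delta$ is comparable to $e^{-2q}$.

Finally, the *sampling time* is
$$T_\varepsilon(m)=\inf\{t:\ \max_\sigma\|P^t(\sigma,\cdot)-\pi^G\|_{TV}\le\varepsilon\}.$$

### 1.2 Results

The first theorem holds at every temperature, including a critical one. The rule may depend on the volume.

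**Theorem 1.1.** *Assume that $N$ is not contained in a line, and let $R\ge1$. There are $\delta_0,\kappa,L_0>0$, depending only on $J$ and $R$, with the following property. If $L\ge L_0$ and $m$ is an attractive rule of range $R$ with $1/n\le\delta\le\delta_0$, then every invariant measure $\nu$ of $P$ satisfies*
$$\|\nu-\pi^G\|_{TV}\ge\kappa\min\{1,\delta\sqrt n\}.$$

So the hypothesis $\delta^2n\to0$ of [3] is necessary throughout this class. The bound matches the upper bounds of [3] at high temperature and of [17] at low temperature.

The next result places no restriction on the range or on the flip probabilities.

**Theorem 1.2.** *For $d\ge2$ there is $\beta_0(d)>0$ such that the following holds. Let $\mu$ be the Gibbs measure on $\mathbb Z^d$ of the nearest neighbor model with $0<\beta\le\beta_0$. If an attractive rule $m$ satisfies $\mu P=\mu$, then there is $k\in\mathbb Z^d$ such that $m=\sigma_k$ $\mu$-almost surely.*

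Combining the two theorems gives the optimal sampling time.

**Theorem 1.3.** *Consider the nearest neighbor model with $d\ge2$ and $0<\beta\le\beta_0(d)$, and let $R\ge1$. There are $\varepsilon_0,\kappa,C,L_0>0$, depending on $d,\beta,R$, such that for $L\ge L_0$ and $n^{-1/2}\le\varepsilon\le\varepsilon_0$,*
$$\kappa\,\frac{\sqrt n\log n}{\varepsilon}\le\inf_mT_\varepsilon(m)\le C\,\frac{\sqrt n\log n}{\varepsilon}.$$
*The infimum is over all attractive rules of range $R$. The upper bound is achieved by the rule of [3].*

### 1.3 Discussion and open problems

**1- Dimension.** For the nearest neighbor chain, take the asymmetric rule $m=\tanh(q\sigma_0+a\sigma_1)$ considered in [15], with $q>\beta$ and $\tanh q\tanh a=\tanh\beta$. The measure proportional to $\exp\sum_x\tau_x(q\sigma_x+a\sigma_{x+1})$ is an Ising ring whose two marginals both equal $\pi^G$. Hence $\pi^GP=\pi^G$ with arbitrarily small $\delta$, and the assumption on $N$ cannot be dropped.

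**2- Large flip probabilities.** On the triangular lattice with coupling $\beta$, take $m=\tanh(a(\sigma_0+\sigma_{e_1}+\sigma_{e_2}))$, where $a>0$ and $\cosh 3a/\cosh a=e^{4\beta}$. The star–triangle relation gives $\pi^GP=\pi^G$ (see [6]). So Theorem 1.1 needs the condition $\delta\le\delta_0$, and Theorem 1.2 depends on the lattice. We do not know whether Theorem 1.2 holds at all temperatures.

**3- Attractiveness.** This hypothesis is also needed, as the marker method of symbolic dynamics shows. In the nearest neighbor model with $d\ge2$, call $x$ *free* if the other spins of the cube $x+[-2,2]^d$ are $+$ on its boundary and $-$ in its interior. No free site lies in the cube of another, so changing free spins preserves the set of free sites. Resampling each free spin from its conditional law, with any fixed probability, is then a homogeneous PCA preserving $\pi^G$. This example is not irreducible.

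**4- Homogeneity.** Resampling only the even sites of the nearest neighbor model is attractive and exact, but not translation invariant. Our results also do not cover schedules that alternate several rules, such as [1], or couplings that grow with the volume, as in [4]. The constants in Theorem 1.1 come from compactness, and it would be interesting to know how they depend on $R$.

## 2 Proofs

We write $\pi=\pi^G$ and enlarge $R$ so that $N\subset B_R$. Put $r=9R^2$ and assume $L\ge10r$, so that the local computations below are the same on $V$ as on $\mathbb Z^d$. Positive constants $\kappa,C$ depend only on $J,R$ and may change from line to line. We often use that any pattern on a bounded number of sites has conditional probability at least $\kappa$.

Let $\|\cdot\|$ be the supremum norm, let $\sigma^x$ be $\sigma$ flipped at $x$, and let $\partial_xg=\frac12(g|_{\sigma_x=1}-g|_{\sigma_x=-1})$. The function $Pg$ is the multilinear extension of $g$ evaluated at $(m_x)_x$. By the mean value theorem, at each configuration
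$$\partial_yPg=\sum_x\gamma_x\,\partial_ym_x\quad\text{for some }\gamma_x\in[\min\partial_xg,\max\partial_xg].\tag{1}$$

For a real function $c$ of the spins in $B_R$, define
$$\mathcal L_cg=\sum_xc_x(\sigma)\big(g(\sigma^x)-g(\sigma)\big)=\sum_xv_x\,\partial_xg,\qquad v=-2\sigma_0c .$$
Let $\mathcal I$ be the linear space of those $c$ with $\pi\mathcal L_c=0$. It contains the reversible rate $\phi=e^{-\sigma_0h_0}$. It may also contain irreversible rates [14, 10], which we will not need to classify.

A *test function* is a function $f$ of the spins in $B_r$ with $\|f\|\le1$ and $\pi(f\mid\sigma_{V\setminus\{0\}})=0$. The main estimate says that one step of the PCA biases some test function.

**Proposition 2.1.** *Assume that $N$ is not contained in a line. There are $\delta_0,\kappa>0$ such that every attractive rule of range $R$ with $0<\delta\le\delta_0$ admits a test function $f$ with*
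$$\pi(Pf)\ge\kappa\eta,\qquad \eta:=\delta^2+\min_{c\in\mathcal I}\|p-c\| .$$

We first deduce Theorem 1.1, and then prove the proposition.

### 2.1 Proof of Theorem 1.1

We show that the bias accumulates for about $1/\delta$ steps. No decay of correlations is used.

*A coupling.* Since $0\in\mathcal I$, we have $\eta\le2\delta$. Adding $C\eta\phi$ to a closest point of $\mathcal I$ gives $c\in\mathcal I$ with $c\ge0$ and $\|c-p\|\le C\eta$. Put $\tilde p=-\log(1-p)$. Then $\|c-\tilde p\|\le C\eta$, and both functions are at most $C\delta$.

We use the graphical construction of spin systems (see [16]). Give each site an independent unit intensity Poisson process of points $(t,z)\in(0,\infty)\times[0,C\delta]$. Start two processes from $X_0=Y_0\sim\pi$.

- The continuous time process $Y$ flips $x$ at a point $(t,z)$ of $x$ if $z\le c_x(Y_{t-})$.
- For integer $t$, the configuration $X_{t+1}$ is obtained from $X_t$ by flipping every $x$ that has a point during $(t,t+1]$ with $z\le\tilde p_x(X_t)$.

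Then $Y_t\sim\pi$ and $X_t\sim\pi P^t$. A new disagreement can appear at $x$ during $(t,t+1]$ only in one of three cases:

1. $x$ has a point, and $X_t,Y_t$ differ somewhere in $x+B_R$;
2. $x+B_R$ carries at least two points;
3. $x$ has a point with $z$ between $c_x(Y_t)$ and $\tilde p_x(Y_t)$.

Let $D_t$ be the number of disagreements, and let $Z_t$ count the sites where one of these events occurs. Given the past, $Z_t$ has mean $\lambda_t\le C(\delta D_t+\eta n)$. The events have finite range of dependence, so the conditional variance of $Z_t$ is at most $C\lambda_t$.

*The mean.* Put $[g]=\sum_x\|\partial_xg\|$. Each site disagrees at time 1 with probability at most $C\eta$, so
$$|\pi(Pg-g)|\le C\eta\,[g].$$
By (1), $[Pg]\le(1+C\delta)[g]$. Let $f$ be given by Proposition 2.1. Since $[Pf-f]\le C\delta$, we get $[P^tf-f]\le Ct\delta$ for $t\le1/\delta$. Therefore
$$\pi(P^{t+1}f-P^tf)=\pi(Pf)+\pi\big((P-1)(P^tf-f)\big)\ge\kappa\eta-C\eta t\delta .$$
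Take $T=\lfloor\kappa'/\delta\rfloor$ with $\kappa'\le1$ a small constant, and reduce $\delta_0$ so that $T\ge1$. Define
$$F=\sum_xf_x,\qquad \Delta=F(X_T)-F(Y_T),\qquad M=\eta nT .$$
Summing over $t<T$ gives
$$\mathbb E\Delta\ge\kappa M,\qquad M\ge\kappa\delta n\ge\kappa.\tag{2}$$

*The second moment.* Let $W_t=D_t+M$. Then $\lambda_t\le CW_t/T$ and $W_t\ge\kappa$, so
$$\mathbb E(W_{t+1}^2\mid\text{past})\le(W_t+\lambda_t)^2+C\lambda_t\le(1+C/T)W_t^2 .$$
As $|\Delta|\le CD_T$, it follows that $\mathbb E\Delta^2\le CM^2$. Moreover, $\pi(f_xf_y)=0$ when $x$ and $y$ are farther apart than $r$. Hence $\mathbb EF(Y_T)^2\le Cn$ and $\mathbb EF(X_T)^2\le C(n+M^2)$.

*Conclusion.* Let $\bar F$ be $F$ truncated at $\pm A(\sqrt n+M)$. The truncation affects $F(X_T)$ or $F(Y_T)$ with probability at most $C/A^2$, and it changes $\Delta$ by at most $|\Delta|$. By (2) and Cauchy–Schwarz,
$$2A(\sqrt n+M)\,\|\pi P^T-\pi\|_{TV}\ge\mathbb E\big(\bar F(X_T)-\bar F(Y_T)\big)\ge\kappa M-CM/A .$$
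For a large constant $A$, this and (2) give $\|\pi P^T-\pi\|_{TV}\ge\kappa\min\{1,\delta\sqrt n\}$. Finally, $\nu P^T=\nu$ implies $\|\pi P^T-\pi\|_{TV}\le2\|\nu-\pi\|_{TV}$. ∎

### 2.2 First order estimates

A change of variables gives $\pi(\mathcal L_cg)=\pi(E_cg)$, where
$$E_c=\sum_xe_x,\qquad e(\sigma)=c(\sigma^0)\exp(-2\sigma_0h_0)-c(\sigma).\tag{3}$$
Thus $c\in\mathcal I$ if and only if $E_c\equiv0$. Note also that $\pi(e\mid\sigma_{V\setminus\{0\}})=0$.

**Lemma 2.2.** *The space $\mathcal I$ does not depend on $L$. For every function $p$ of the spins in $B_R$,*
$$\min_{c\in\mathcal I}\|p-c\|\le C\sup_f\pi(\mathcal L_pf),$$
*where $f$ runs over the test functions.*

*Proof.* The seminorm $\|c\|_*=\|\partial_0E_c\|$ does not depend on $L$. It vanishes exactly when $E_c$ is constant, and that constant is $\pi(E_c)=0$. Its kernel is therefore $\mathcal I$.

Subtracting an element of $\mathcal I$, we may assume that the minimum equals $\|p\|$. Then $\|p\|\le C\|p\|_*$, by equivalence of norms on the quotient space.

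Choose a set $U$ of at least $\kappa n$ sites at mutual distances greater than $2R$. Given the other spins, the spins in $U$ are independent and $E_p$ is affine in them. Hence
$$\pi(E_p^2)\ge\kappa\sum_{x\in U}\pi\big((\partial_xE_p)^2\big)\ge\kappa n\|p\|_*^2 .$$
For the function $e$ associated with $p$ in (3), we get $\pi(\mathcal L_pe)=\pi(E_p^2)/n\ge\kappa\|p\|^2$. Since $\|e\|\le C\|p\|$, a multiple of $e$ is the required test function. ∎

We call $c$ an *attractive rate* if $c\ge0$ and $\partial_kv\ge0$ for all $k\ne0$. The flip probability of an attractive rule is an attractive rate, because in that case $v=m-\sigma_0$.

Monotonicity will enter through the observable
$$\xi=\sigma_0e^{-\sigma_0h_0}.$$
Conditioning on all spins but one gives an identity of Callen type [2]:
$$\pi(\xi_xg)=\pi\Big(\frac{\partial_xg}{\cosh h_x}\Big).\tag{4}$$
Because the interaction is ferromagnetic,
$$0<\partial_0\xi\le C,\qquad \partial_k\xi=-\sinh(J_k)\,e^{-\sigma_0(h_0-J_k\sigma_k)}\le-\kappa\quad(k\in N).\tag{5}$$

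Call $(b,s)\in B_{3R}\times N$ *admissible* if, in $\mathbb Z^d$, the set $b+js+N_0$ is disjoint from $N_0$ for every integer $j\ge0$. For such a pair put
$$\zeta=\sum_{j=0}^{4R+1}\lambda^j\xi_{b+js}.$$
The functions $\xi$ and $\zeta$ depend on disjoint subsets of $B_r$. By (4), $\xi\zeta$ is a multiple of a test function.

**Lemma 2.3.** *There is $\lambda=\lambda(J,R)>0$ such that, for every admissible pair:*

*(a) $\pi(\mathcal L_c(\xi\zeta))\le-\kappa\,\pi(\partial_{b-s}v)$ for every attractive rate $c$;*

*(b) $\pi(\zeta P\xi+\xi P\zeta)\le0$ for every attractive rule of range $R$.*

*Proof.* For $k\ne0$ put $I_k=\pi(\partial_kv)+\pi(\partial_{-k}v)\ge0$. If $k\notin N_0$, then (5) gives, with either sign,
$$\partial_k\mathcal L_c\xi=\sum_{x\in N_0}\partial_x\xi\;\partial_kv_x\le C\,\partial_kv_0-\kappa\,\partial_kv_{\pm s}.\tag{6}$$
Apply (4) and (6) with $(k,s)$ and with $(-k,-s)$. By translation invariance,
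$$\pi(\xi_k\mathcal L_c\xi+\xi\mathcal L_c\xi_k)\le CI_k-\kappa I_{k-s}.$$
Take $\lambda=C/\kappa$ and sum over $k=b+js$ with weights $\lambda^j$. The sum telescopes to $-\kappa I_{b-s}$, since $I_k=0$ for $|k|>R$. As $\xi$ and $\zeta$ have disjoint supports, $\mathcal L_c(\xi\zeta)=\zeta\mathcal L_c\xi+\xi\mathcal L_c\zeta$. This proves (a).

By (1) and (5), the upper bound in (6) also holds for $\partial_kP\xi$, with $v=m-\sigma_0$. The same summation gives (b). ∎

### 2.3 The second order term

The next lemma finds a second order error that is strictly negative. By Lemma 2.3(b), the first order term cannot cancel it.

**Lemma 2.4.** *Assume that $N$ is not contained in a line, and let $c\in\mathcal I$ be a nonzero attractive rate. There are an admissible pair and a number $\gamma>0$, depending on $c$ but not on $L$, such that*
$$\pi(\mathcal L_c\xi\cdot\mathcal L_c\zeta)\le-\gamma .$$

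*Proof.* Write $\mathcal L=\mathcal L_c$. Let $K$ be the set of lattice points in the convex hull of $N$. A *vertex* means a vertex of this centrally symmetric polytope; all vertices belong to $N$. Let $S$ consist of $0$ and the sites on which $v$ depends. Call a linear functional *generic* if it is injective on $\mathbb Z^d$. Generic functionals are dense.

**Step 1: $S\subset K$.** Let $k\in B_R\setminus K$. Choose a generic $\ell$ with $\ell(k)>\max_K\ell$, and let $s$ be the vertex attaining this maximum. Then $(k+s,s)$ is admissible, because $\ell(k+s)>2\ell(s)$. Lemma 2.3(a) gives $0\le-\kappa\pi(\partial_kv)$, so $\partial_kv\equiv0$.

**Step 2: for every vertex $s$, and every choice of the spins outside $\{0,s,-s\}$, the function $v$ depends on at least one of $\sigma_s,\sigma_{-s}$.**

We first show that $c>0$. Let $c^\pm$ be the restriction of $c$ to $\sigma_0=\pm1$. Then $c^-$ is increasing and $c^+$ is decreasing. Evaluating $E_c=0$ at the two constant configurations gives
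$$\max c^-=\Lambda\min c^+,\qquad \max c^+=\Lambda\min c^-,\qquad \Lambda=e^{2\sum_kJ_k}.$$
Since $c\not\equiv0$, both minima are positive.

Next, $x+K$ contains both $s$ and $-s$ only when $x=0$. Indeed, in that case $s+x$ and $s-x$ lie in $K$, and $s$ is a vertex. So (3) gives $0=\partial_s\partial_{-s}E_c=\partial_s\partial_{-s}e$. If, for some choice of the outside spins, $c$ depended on neither $\sigma_s$ nor $\sigma_{-s}$, we would have
$$\partial_s\partial_{-s}e=c(\sigma^0)\,\partial_s\partial_{-s}\exp(-2\sigma_0h_0).$$
This is a positive multiple of $\sinh^2(2J_s)$, a contradiction.

**Step 3: for every vertex $s$,**
$$\pi(\mathcal L\xi\mid\sigma_{K^c})=0,\qquad \pi(\sigma_s\mathcal L\xi\mid\sigma_{K^c})\ge\kappa\max_{\sigma_K}\partial_{2s}v_s .\tag{7}$$

If $G$ depends only on $\sigma_{K^c}$, then $\mathcal LG$ does not depend on $\sigma_0$, by Step 1. So (4) gives $0=\pi(\mathcal L(\xi G))=\pi(G\mathcal L\xi)$, which is the first statement.

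For the second, note that $2s=x+k$ with $x,k\in K$ forces $x=k=s$. This has two consequences. The only site of $K$ interacting with $2s$ is $s$, and
$$\partial_{2s}\mathcal L\xi=\partial_s\xi\;\partial_{2s}v_s\le-\kappa\,\partial_{2s}v_s .\tag{8}$$
Fix the spins outside $K\cup\{2s\}$. Given $\sigma_{2s}=\omega$, the law of $\sigma_K$ is proportional to $W(\sigma_K)e^{J_s\sigma_s\omega}$, for a probability $W\ge\kappa$ that does not depend on $\omega$. For $a,\omega=\pm1$ put
$$Z(a,\omega)=\sum_{\sigma_K:\,\sigma_s=a}W(\sigma_K)\,\mathcal L\xi(\sigma_K,\omega),\qquad A_a=Z(a,-)-Z(a,+).$$
By (8), $A_\pm\ge0$ and $A_++A_-\ge\kappa\max_{\sigma_K}\partial_{2s}v_s$. The first statement of (7) says that
$$g_\omega:=e^{J_s\omega}Z(+,\omega)=-e^{-J_s\omega}Z(-,\omega).$$
Hence $A_+=e^{J_s}g_--e^{-J_s}g_+$ and $A_-=e^{J_s}g_+-e^{-J_s}g_-$. Solving these equations gives
$$g_\omega=\frac{e^{-J_s\omega}A_++e^{J_s\omega}A_-}{2\sinh 2J_s}.$$
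The second conditional expectation in (7) equals $2g_\omega/\sum_{\sigma_K}We^{J_s\sigma_s\omega}$. This proves (7).

**Step 4: choice of a direction.** For a generic $\ell$, let $s$ maximize $\ell$ on $K$ and let $u$ minimize $\ell$ on $S$. We claim that $\ell$ can be chosen so that
$$\ell(u)<0,\qquad Q:=\Big(\max_{\sigma_K}\partial_{2s}v_s\Big)\,\partial_sv_{s-u}\not\equiv0 .\tag{9}$$

*Case A: $S$ contains two opposite vertices $s,-s$.* Take a generic $\ell$ maximized at $s$, so that $u=-s$. Work in $\mathbb Z^d$ and fix the spins outside $\mathbb Zs$. Say that a site $js$ *looks forward* if $v_{js}$ then depends on $\sigma_{(j+1)s}$, and *looks backward* if it depends on $\sigma_{(j-1)s}$. By Step 2, every site of $\mathbb Zs$ looks at least one way.

We can choose the fixed spins so that $0$ looks forward and some distant $js$, with $j>0$, looks backward. Then some site looks forward while the next one looks backward. After a translation, these sites are $s$ and $2s$.

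Among the spins on $\mathbb Zs$, the function $\partial_{2s}v_s$ involves only $\sigma_0,\sigma_s$, and $\partial_sv_{2s}$ involves only $\sigma_{2s},\sigma_{3s}$. They can therefore be made positive simultaneously, which gives (9).

*Case B: $S$ contains no two opposite vertices.* By Step 2, it contains exactly one vertex from each opposite pair. The edge graph of a polytope is connected, so some edge joins a vertex $s\in S$ to a vertex $s'\notin S$.

The polytope has dimension at least two, so this edge is a proper face. Some linear functional therefore attains its maximum exactly on the edge, and this maximum is positive. Perturb it to a generic $\ell$ maximized at $s$ with $\ell(s')>0$. Since $-s'\in S$, we have $\ell(u)<0$.

As $-s\notin S$, Step 2 shows that the first factor of $Q$ is positive everywhere. The second factor is not identically zero, because $u\in S\setminus\{0\}$. This gives (9).

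**Step 5: conclusion.** Put $b=2s-u$. For $j\ge0$ and $x\in b+js+N_0$,
$$\ell(x)\ge\ell(s-u)>\ell(s),$$
with equality on the left only if $j=0$ and $x=s-u$. Thus $x\notin K$, and $(b,s)$ is admissible. Furthermore, $x+S$ meets $K$ only when $x=s-u$, and then only at $s$. Consequently
$$\mathcal L\zeta=G+\sigma_s\;\partial_sv_{s-u}\;\partial_{b-s}\xi_b,$$
where $G$ and the coefficient of $\sigma_s$ do not depend on $\sigma_K$. Conditioning on $\sigma_{K^c}$ and using (5) and (7), we obtain
$$\pi(\mathcal L\xi\cdot\mathcal L\zeta)\le-\kappa\,\pi(Q).$$
The function $Q$ is local, nonnegative and nonzero. So $\pi(Q)$ is bounded below uniformly in $L$. ∎

### 2.4 Proof of Proposition 2.1

Suppose that the statement fails. Then along a sequence of rules and tori we have $\delta\to0$ and $\sup_f|\pi(Pf)|=o(\eta)$, the supremum being over test functions.

For test functions, $\|Pf-f-\mathcal L_pf\|\le C\delta^2$. Lemma 2.2 then gives $\eta\le C\delta^2+o(\eta)$, so $\eta=O(\delta^2)$. Along a subsequence, $p/\delta$ therefore converges to an attractive rate $c\in\mathcal I$ with $\|c\|=1$.

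Take $\zeta$ and $\gamma$ from Lemma 2.4. Independence of the updates gives $P(\xi\zeta)=P\xi\,P\zeta$, and $\pi(\xi\zeta)=0$ by (4). Hence, by Lemmas 2.3(b) and 2.4,
$$\pi(P(\xi\zeta))=\pi(\zeta P\xi+\xi P\zeta)+\pi\big((P\xi-\xi)(P\zeta-\zeta)\big)\le-(\gamma-o(1))\,\delta^2 .$$
But $\xi\zeta$ is a fixed multiple of a test function, so the left side is $o(\delta^2)$. This is a contradiction. ∎

## 3 The nearest neighbor Ising model

Now $N$ is the set of unit vectors, $d\ge2$, and $\beta$ is small. The letter $e$ ranges over $N$.

### 3.1 Proof of Theorem 1.2

In this subsection constants depend only on $d$. Write $\sigma^A=\prod_{x\in A}\sigma_x$, and let $\mathbf E$ denote expectation for independent uniform spins.

We use two standard tools (see [8, Chapters 3 and 5]). The first is the high temperature expansion. For nonempty sets $A,B$ of bounded cardinality,
$$\mu(\sigma^A)=\beta\,1_{\{A\text{ is an edge}\}}+O(\beta^2),\qquad |\mathrm{Cov}_\mu(\sigma^A,\sigma^B)|\le C(C\beta)^{\mathrm{dist}(A,B)}.\tag{10}$$

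The second is the FKG property. Given finitely many spins, $\mu$ is positively associated and is stochastically increasing in those spins. These statements extend to bounded increasing Borel functions by monotone coupling and martingale convergence. So, for increasing $f,g$, the quantity
$$\Gamma_A(f,g)=\mu\big(\mathrm{Cov}(f,g\mid\sigma_A)\big)$$
is nonnegative and decreases as the finite set $A$ grows.

For increasing $f$ this has two consequences:
$$\mu\big|f-\mu(f\mid\sigma_A)\big|\le\sum_{k\notin A}\Gamma_A(f,\sigma_k),\tag{11}$$
$$\|\partial_k\mu(f\mid\sigma_B)\|\le C\,\Gamma_A(f,\sigma_k)\qquad(A\subset B,\ k\in B\setminus A,\ |B|\le C).\tag{12}$$
Both follow from the identities
$$\mu\big|\mu(f\mid\sigma_B)-\mu(f\mid\sigma_{B\setminus k})\big|=\mu\big(\partial_k\mu(f\mid\sigma_B)\,\mathrm{Var}(\sigma_k\mid\sigma_{B\setminus k})\big)=\Gamma_{B\setminus k}(f,\sigma_k).$$
For (11), reveal the spins outside $A$ one at a time. For (12), use that each pattern on $B$ has probability at least $\kappa$.

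Now let $\mu P=\mu$. Then $\mu(m)=0$, and $\mu(m_0m_y)=\mu(\sigma_0\sigma_y)$ for $y\ne0$.

**Step 1: the rule has a dominant site.** Put $a_k=\mu(m\sigma_k)\ge0$. Conditioning on $\sigma_j$ and using FKG gives
$$a_ja_k\le\mu(m_0m_{j-k})\le(C\beta)^{|j-k|}\qquad(j\ne k).\tag{13}$$
Thus $a_k\to0$ at infinity. Replacing $m$ by a translate, we may assume that $a_0=\max_ka_k$. Then $a_k\le(C\beta)^{|k|/2}$.

Let $\tilde m=\mu(m\mid\sigma_{B_3})$. By (11) and (12),
$$\mu|m-\tilde m|\le C\beta^2,\qquad \|\partial_k\tilde m\|\le Ca_k,\qquad \|\tilde m\|\le Ca_0 .$$
For uniform spins, $\mathrm{Cov}_{\mathbf E}(f,g)\le\sum_k\|\partial_kf\|\,\|\partial_kg\|$. With (10), this gives for every $e$
$$\beta-C\beta^2\le\mathrm{Cov}_\mu(\tilde m_0,\tilde m_e)\le C\beta a_0^2+C\sum_{k\in B_3}a_ka_{k-e}.$$
So either $a_0\ge\kappa$, or there are $j,k$ with $a_ja_{j-e_1}a_ka_{k-e_2}\ge\kappa\beta^2$, where $e_1,e_2$ are the first two coordinate vectors.

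In the second case, two of these four sites are distinct and of equal parity, hence at distance at least 2. By (13), the product is at most $C\beta^2a_0^2$. In both cases we conclude that
$$a_0\ge\kappa,\qquad a_k\le C(C\beta)^{|k|}.\tag{14}$$

**Step 2: decomposition of the rule.** Put $\bar m=\mu(m\mid\sigma_{N_0})$, and define
$$\theta=\mathbf E(\bar m\sigma_0),\qquad \alpha=1-\theta\ge0,\qquad b_e=\mathbf E(\bar m\sigma_e)\ge0,\qquad b=\sum_eb_e .$$
Write
$$m=\theta\sigma_0+u+z,\qquad u=\bar m-\theta\sigma_0,\qquad z=m-\bar m .$$
The influence of the distant spins is measured by
$$\rho=\sum_{|k|\ge2}\mu(z\sigma_k)=\sum_{|k|\ge2}\Gamma_{N_0}(m,\sigma_k).$$

Every nonconstant monomial of $u$ contains some $\sigma_e$. Its coefficient is at most $b_e$ in absolute value, since $\partial_e\bar m\ge0$. Also $\mu(u)=0$. Together with (11), (12) and (14), this yields
$$\|u\|\le Cb\le C\beta,\qquad \mu|z|\le\rho\le C\beta^2,\qquad \theta\ge\kappa .\tag{15}$$

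The equation $\mu(m_0m_e)=\mu(\sigma_0\sigma_e)$ now reads
$$\theta(b_e+b_{-e})=(1-\theta^2)\mu(\sigma_0\sigma_e)+O(\beta b+\rho).$$
Therefore
$$b\le C(\alpha\beta+\rho),\qquad b_e+b_{-e}\ge\kappa\alpha\beta-C\rho .\tag{16}$$
Set $\mathcal E=\alpha^2\beta^3+\beta\rho$. By (15) and (16), each of $\beta b^2$, $\alpha\beta^2b$, $b\rho$ and $\rho^2$ is $O(\mathcal E)$.

**Step 3: an observable that removes the local first order terms.** By (10),
$$H:=\sum_{|y|\ge2}\mu(\sigma_y\mid\sigma_N)=(2d-1)\beta\sum_e\sigma_e+O(\beta^2).$$
We seek a function $g$ of $\sigma_N$ such that
$$\Psi:=g+\sum_e\sigma_e\,\partial_0g_e\quad\text{satisfies}\quad\mu(\Psi\mid\sigma_N)=-H .\tag{17}$$

The map $g\mapsto\mu(\Psi\mid\sigma_N)$ acts on the functions of $\sigma_N$ invariant under the reflection $e\mapsto-e$. At $\beta=0$ it doubles the linear terms and fixes all others. It changes by $O(\beta)$ for small $\beta$, so it remains invertible. Hence (17) has a solution
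$$g=-\tfrac12(2d-1)\beta\sum_e\sigma_e+O(\beta^2).\tag{18}$$

Let $w=m-\sigma_0=-\alpha\sigma_0+u+z$. Add the invariance equations for $\sigma_0g$ and for $\frac12\sigma_0\sigma_y$, $|y|\ge2$. Expanding in $w$ and using translation invariance gives $A_1+A_2+A_3=0$, where
$$A_1=\sum_{|y|\ge2}\mu(w\sigma_y)+\mu(w\Psi),\qquad A_2=\frac12\sum_{|y|\ge2}\mu(w_0w_y),$$
$$A_3=\sum_{A\subset N_0,\ |A|\ge2}\mu\Big(\prod_{x\in A}w_x\cdot\partial_A(\sigma_0g)\Big),\qquad \partial_A=\prod_{x\in A}\partial_x .$$
The first series converges absolutely by (10) and (14). So does the second, because $\mu(w_0w_y)=-\mu(w\sigma_y)-\mu(w\sigma_{-y})$.

**Step 4: estimates of the three terms.**

*The term $A_1$.* By (17) and the Markov property, any function of $\sigma_{N_0}$ contributes zero. Only $z$ remains, so
$$A_1=\rho+O(\beta\rho).\tag{19}$$

*The term $A_2$.* The products with a factor $-\alpha\sigma$ contribute
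$$\tfrac12\alpha^2\mu(\sigma_0H)-\alpha\mu(uH)-\alpha\rho=d(2d-1)\alpha^2\beta^2-(2d-1)\alpha\beta b-\alpha\rho+O(\mathcal E).$$
Here we used that $\mu(\sigma_0f)=O(\beta\|f\|)$ for functions $f$ of $\sigma_N$.

For the other products containing $z$, put $z^{(y)}=\mu(z\mid\sigma_{N_0\cup(y+N_0)})$. This function has mean zero given $\sigma_{N_0}$, so (12) gives $\sum_y\|z^{(y)}\|\le C\rho$. Hence $\sum_y|\mu(z_0u_y)|\le Cb\rho$. Given the spins in $N_0\cup(y+N_0)$, both $z_0$ and $z_y$ are increasing. So FKG gives
$$\sum_{|y|\ge2}\mu(z_0z_y)\ge-\sum_{|y|\ge2}\|z^{(y)}\|\,\|z^{(-y)}\|\ge-C\rho^2 .$$

For the remaining products, (10) gives
$$\sum_{|y|\ge2}\mu(u_0u_y)=\sum_{|y|=2}\mathrm{Cov}_{\mathbf E}(\bar m_0,\bar m_y)+O(\beta b^2).$$
These covariances are nonnegative. For $y=e-e'$, conditioning on $\sigma_e$ bounds the covariance below by $b_eb_{e'}$. Choose $e=\pm e_1$ and $e'=\pm e_2$ with the larger coefficients. By (16), $b_eb_{e'}\ge\kappa\alpha^2\beta^2-C\rho^2$. Altogether,
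$$A_2\ge d(2d-1)\alpha^2\beta^2-(2d-1)\alpha\beta b-\alpha\rho+\kappa\alpha^2\beta^2-C\mathcal E .\tag{20}$$

*The term $A_3$.* For $A\subset B\subset N_0$ with $|A|\ge2$,
$$\mu\Big(\sigma^{B\setminus A}\prod_{x\in A}w_x\Big)=(-\alpha)^{|A|}\mu(\sigma^B)+O(\alpha b+b^2+\rho)=O(\alpha^2\beta+\rho).$$
So the remainder in (18) contributes $O(\mathcal E)$. For the linear part of (18), we use
$$\beta\,\mu(w_0w_e)=\alpha^2\beta^2-\alpha\beta(b_e+b_{-e})+O(\mathcal E).$$
Summing over $e$ gives
$$A_3=-d(2d-1)\alpha^2\beta^2+(2d-1)\alpha\beta b+O(\mathcal E).\tag{21}$$

Adding (19), (20) and (21), we obtain
$$0\ge\theta\rho+\kappa\alpha^2\beta^2-C(\alpha^2\beta^3+\beta\rho).$$
Since $\theta\ge\kappa$, for small $\beta>0$ this forces $\alpha=\rho=0$. By (15) and (16), $u=0$ and $z=0$ almost surely. Hence $m=\sigma_0$ almost surely. ∎

### 3.2 Convergence to equilibrium

We prove Theorem 1.3. Constants may now depend on $d,\beta,R$.

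**Lower bound.** Let $m$ be attractive of range $R$, with $T_\varepsilon(m)<\infty$. Every invariant measure $\nu$ then satisfies $\|\nu-\pi^G\|_{TV}\le\varepsilon$. Consequently $\|\pi^GP-\pi^G\|_{TV}\le2\varepsilon$.

Let $\delta_0\le1/4$ be given by Theorem 1.1 for range $2R$. We claim that, if $\varepsilon_0$ is small and $L_0$ is large, then $\|m-\sigma_k\|\le2\delta_0$ for some $k\in B_R$. Otherwise, take a convergent sequence of counterexamples with $\varepsilon\to0$ and $L\to\infty$. Since $\pi^G$ converges locally to $\mu$, the limit rule preserves $\mu$. It is attractive and is not a translation. As $\mu$ has full support, this contradicts Theorem 1.2.

Replace $m$ by $m_{-k}$. This leaves $T_\varepsilon$ unchanged and gives a rule of range $2R$ with $\delta\le\delta_0$. Either $\delta<1/n$ or Theorem 1.1 applies. For $\varepsilon_0$ small and $\varepsilon\ge n^{-1/2}$, both cases give
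$$\delta\le C\varepsilon/\sqrt n .\tag{22}$$

It remains to show that $\delta T_\varepsilon\ge\kappa\log n$. As in [12], the reason is that too many spins have not yet moved. Let $\Sigma=\sum_x\sigma_x$, and couple monotonically the chains started from all plus and all minus. With probability at least $(1-2\delta)^t$, a given site flips in neither copy up to time $t$. So the two means of $\Sigma(X_t)$ differ by at least $2ne^{-4\delta t}$.

By (1) and translation invariance, $\|\partial_xP^j\Sigma\|\le(1+C\delta)^j$. Decompose $\Sigma(X_t)$ into martingale increments and apply the Efron–Stein inequality to each step. From any fixed initial configuration,
$$\mathrm{Var}\,\Sigma(X_t)\le4\delta\sum_{j<t}\sum_x\|\partial_xP^j\Sigma\|^2\le Cne^{C\delta t}.$$
If $\delta t\le\kappa\log n$ and $n$ is large, Chebyshev's inequality puts the two laws at total variation distance at least $1/2$. For $\varepsilon_0<1/4$, they cannot both be within $\varepsilon$ of $\pi^G$. Together with (22), this proves the lower bound.

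**Upper bound.** This part follows [3], with a coupling estimate as in [9]. Take $m=\tanh(q\sigma_0+h_0/2)$ and put $\gamma=e^{-2q}$. The invariant measure $\nu$ is proportional to $\pi^Ge^\Phi$, where $\Phi=\sum_x\log(1+\gamma\phi_x)$.

For small $\beta$ and $\gamma$, the measures $\pi_s\propto\pi^Ge^{s\Phi}$, $0\le s\le1$, have Dobrushin matrices with row and column sums at most $1/2$. Under this condition, Föllmer's estimate [7] gives $\mathrm{Var}_{\pi_s}(f)\le C\sum_x\|\partial_xf\|^2$. Hence
$$\|\nu-\pi^G\|_{TV}\le\int_0^1\mathrm{Var}_{\pi_s}(\Phi)^{1/2}\,ds\le C\gamma\sqrt n .$$

Moreover, $m=\sigma_0-2\gamma\xi+O(\gamma^2)$, with $\partial_0\xi\ge1$ and $\partial_e\xi=O(\beta)$. Reducing $\beta_0(d)$ if necessary, we get $\sum_k\|\partial_km\|\le1-\gamma$ for small $\gamma$. The monotone coupling then contracts the expected Hamming distance by the factor $1-\gamma$. Therefore
$$\max_\sigma\|P^t(\sigma,\cdot)-\pi^G\|_{TV}\le n(1-\gamma)^t+C\gamma\sqrt n .$$
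Choosing $\gamma=\kappa\varepsilon/\sqrt n$ and $t=\lceil\gamma^{-1}\log(2n/\varepsilon)\rceil$ completes the proof. ∎
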